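# Gradient Weights admit Near-Optimal Estimates under Every Design

Claude

*Autonomous unpublished manuscript*

## Abstract

The gradient weights of a regression function on $\mathbb R^d$ are the $L^1(\mu)$ norms of its partial derivatives, where $\mu$ is the law of the input. Known guarantees for estimating them require a regular density. We determine the minimax risk up to one logarithmic factor for **every** $\mu$, and for **every** fixed set of inputs, over Hölder classes of any order $\beta>1$. An estimator that does not know $\mu$ is as good, up to logarithms, as the best one that does, provided the support has dimension below $2\beta$. Above that threshold this can fail.

## 1 Introduction

Kpotufe and Boularias [1] proposed to rescale the coordinates of a regression problem by the weights $\|f_i'\|_{1,\mu}=\mathbb E|f_i'(X)|$, where $f_i'=\partial_if$. They estimate the weights by differencing a kernel regressor of bandwidth $h$ with step $t$. Up to constants and logarithms, their main theorem bounds the error by
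$$\frac1t\Big(\frac1{\sqrt{nh^d}}+h\Big)+\epsilon_{t,i}+\mu(\partial_{t,i}(\mathcal X)).\tag{1}$$
Here $\epsilon_{t,i}$ is a modulus of continuity of $f_i'$, and the last term is the mass of a boundary layer. The theorem needs a continuous density and a lower bound on the mass of all balls. Over a Hölder class, however smooth, (1) gives at best $n^{-1/(2d+4)}$.

Inputs often have discrete coordinates, thin clusters or nearly empty regions. These features matter more for derivatives than for prediction, since a slope across a thin cluster barely affects the responses. We therefore seek the best possible error for each design separately.

The answer is given by the *hidden slope* at a point $x$: the largest derivative at $x$ of a smooth function that the data cannot tell from zero. We show that its average is the minimax risk for the gradient weight, up to a factor $\ln n$, with constants that do not depend on the design.

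Explicit rates follow, including for singular designs. For instance, suppose the support has dimension $D$ and the conditional law of coordinate $i$ gives each interval $I$ mass $O(|I|^\gamma)$. The worst-case exponent is then
$$\min\Big\{\frac{\beta-1}{2\beta-2+D+2/\gamma},\ \frac{\gamma}{2+\gamma}\Big\}.$$

### Most related work

The analysis of [1] was extended to classification in [2] and to gradient outer products in [3], under design assumptions of the same kind. For densities bounded above and below, derivatives can be estimated at Stone's rate $n^{-(\beta-1)/(2\beta+d)}$ [4]. Nonasymptotic nearest-neighbour bounds are given in [5].

Design-dependent rates are known for univariate regression [6, 7], and for quadratic loss over ellipsoids [8]. We know of no earlier characterization that covers arbitrary designs for multivariate Hölder classes, either for gradient weights or for derivatives in $L^1$ loss.

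Several of our tools are borrowed.

- The estimator at a single point is the minimax linear estimator of Sacks and Ylvisaker [9]. The hidden slope is an instance of the modulus that Donoho [10] showed to govern its risk.
- Moment matching for $L^1$ norms is due to Lepski, Nemirovski and Spokoiny [11], and was developed in [12, 13] for Gaussian sequence and white noise models.
- Randomizing the design together with the regression function, in small cells, follows Robins et al. [14].
- Studying convex sets of Taylor polynomials across scales comes from work on the Whitney extension problem [15, 16].

The main new step is Lemma 2. It shows that the worst cases for all the individual points can be realized simultaneously, whatever the design.

## 2 Technical motivation

Fix $\beta>1$ and write $\beta=m+\tau$, with $m$ an integer and $0<\tau\le1$. Let $\mathcal F$ be the unit ball of the Hölder norm on $\mathbb R^d$,
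$$\|g\|_\beta=\max\Big\{\max_{|\alpha|\le m}\sup|\partial^\alpha g|,\ \max_{|\alpha|=m}\sup_{x\ne y}\frac{|\partial^\alpha g(x)-\partial^\alpha g(y)|}{\|x-y\|^\tau}\Big\}.$$
We describe a design by a finite measure $\lambda$ on $[0,1]^d$. A given sample corresponds to $\lambda_n=\sum_{k\le n}\delta_{X_k}$, and a marginal to $n\mu$. For a noise level $\sigma>0$, put
$$\|g\|_*=\max\big\{\|g\|_\beta,\ \sigma^{-1}\|g\|_{L^2(\lambda)}\big\},\qquad \Omega_i(x;\lambda)=\sup\{|g_i'(x)|:\|g\|_*\le1\}.$$
The quantity $\Omega_i$ is the hidden slope. It is at most 1, is continuous in $x$, and can only decrease when mass is added to $\lambda$. The two lemmas below are proved in Appendix B.

**The hidden slope controls the error at a point.** This is the duality behind [9, 10].

**Lemma 1** (Linear recovery). *For every $x$ there is $\psi_x\in L^2(\lambda)$ with*
$$\sup_{g\in\mathcal F}\Big|\int\psi_xg\,d\lambda-g_i'(x)\Big|+\sigma\|\psi_x\|_{L^2(\lambda)}\le\Omega_i(x;\lambda).$$

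The lemma holds with any seminorm in place of $\|\cdot\|_\beta$, which explains the terms of (1). Take the class of functions obeying the bounds $|f_j'|_{\sup}$ and $\epsilon_{t,i}$ of [1], and suppose $\sum_kg(X_k)^2\le\sigma^2$. If each ball $B(x\pm te_i,h)$ holds at least $N$ inputs, then each holds one where $|g|\le\sigma/\sqrt N$. Hence
$$|g_i'(x)|\le\frac1t\Big(\frac\sigma{\sqrt N}+h\sum_j|f_j'|_{\sup}\Big)+\epsilon_{t,i}.$$
On the boundary layer one uses $|g_i'|\le|f_i'|_{\sup}$. Thus (1) is one particular upper estimate of the average hidden slope.

**The hidden slope can be realized everywhere at once.** The function attaining $\Omega_i(x;\lambda)$ depends on $x$ and may have large support. Such functions cannot simply be added without leaving $\mathcal F$.

Call $\{g_1,\dots,g_N\}$ a *bump family* for $\lambda$ if $\|g_j\|_*\le1/2$ for all $j$ and the $g_j$ vanish outside pairwise disjoint open balls. For $\vartheta\in[-1,1]^N$ we then have
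$$f_\vartheta=\sum_j\vartheta_jg_j\in\mathcal F,\qquad|\partial_if_\vartheta|=\sum_j|\vartheta_j|\,|\partial_ig_j|,\tag{2}$$
because any two points meet at most two of the balls.

**Lemma 2** (Localization). *There is $C=C(d,\beta)$ with the following property. For every $\lambda$ and $\sigma$ there are bump families $\mathcal G_1,\dots,\mathcal G_M$, with $M\le C$, such that for all $x\in[0,1]^d$ and $i\in[d]$,*
$$\Omega_i(x;\lambda)\le C\sum_{l\le M}\ \sum_{g\in\mathcal G_l}|g_i'(x)|.$$

## 3 Estimating $\|f_i'\|_{1,\mu}$

Let $(X_k,Y_k)$, $k\le n$, be the data, with inputs $\mathbf X$ and empirical marginal $\mu_n$. At a point $x$, let $a(x)\in\mathbb R^n$ minimize
$$\sup_{g\in\mathcal F}\Big|\sum_ka_kg(X_k)-g_i'(x)\Big|^2+\sigma^2\|a\|^2.\tag{3}$$
The objective is strongly convex in $a$ and continuous in all its arguments. The minimizer is therefore unique and continuous in $(x,\mathbf X)$. We set
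$$\hat f_i'(x)=\sum_ka_k(x)Y_k,\qquad \mathbf W_i=\|\hat f_i'\|_{1,\mu_n}=\frac1n\sum_k|\hat f_i'(X_k)|.$$
The estimator uses $\beta$ and $\sigma$. It has no bandwidth and uses no information about $\mu$.

## 4 Optimality of the estimator $\mathbf W_i$

### 4.1 Theoretical setup

#### 4.1.1 Marginal $\mu$

The marginal is any Borel probability measure on $[0,1]^d$, with support $\mathcal X$. We say that $\mathcal X$ has *dimension at most $D$* if, for every $r\le1$, it is covered by $C_0r^{-D}$ balls of radius $r$. This always holds with $D=d$.

#### 4.1.2 Regression function and noise

We observe $Y_k=f(X_k)+\eta_k$, where $f\in\mathcal F$ and $n\ge2$. Other Hölder radii reduce to this case by rescaling $Y$. Given $\mathbf X$, the $\eta_k$ are independent and centered, with variance at most $\sigma^2$. When the inputs are random, the pairs $(X_k,Y_k)$ are i.i.d.

The symbol $\sup_f$ ranges over $\mathcal F$ and all such noise laws. All our lower bounds already hold for $N(0,\sigma^2)$ noise.

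#### 4.1.3 Quantities varying with the design

Fix $i\in[d]$ and define
$$\mathcal E_n(\mu)=\int\Omega_i(x;n\mu)\,d\mu(x),\qquad R_n(\mu)=\inf_V\sup_f\mathbb E\big|V-\|f_i'\|_{1,\mu}\big|.$$
The infimum is over all estimators $V$, including those built with knowledge of $\mu$.

In Lemma 2 and Theorem 1(a), the constants $c,C>0$ depend only on $d$ and $\beta$. Elsewhere they may also depend on $\sigma$, and on $C_0,D,\gamma$ when these appear in the hypotheses. They have no other dependence on the design, and none on $n$.

### 4.2 Main theorem

**Theorem 1.** *Let $d\ge1$ and $\beta>1$.*

**(a) Every sample.** *Fix any inputs $X_1,\dots,X_n\in[0,1]^d$ and any probability measure $\nu$ on $[0,1]^d$. Let $\mathcal E=\int\Omega_i(x;\lambda_n)\,d\nu(x)$. Then*
$$\frac{c\,\mathcal E}{\ln n}\le\inf_V\sup_f\mathbb E\big|V-\|f_i'\|_{1,\nu}\big|\le\sup_f\mathbb E\big|\|\hat f_i'\|_{1,\nu}-\|f_i'\|_{1,\nu}\big|\le\mathcal E.$$
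*The minimax risk for estimating the function $f_i'$ in $L^1(\nu)$ lies between $c\,\mathcal E$ and $\mathcal E$.*

**(b) Every marginal.** *For every $\mu$,*
$$\frac{c\,\mathcal E_n(\mu)}{\ln n}\le R_n(\mu)\le C\,\mathcal E_n(\mu).$$

**(c) Unknown marginal.** *If $\mathcal X$ has dimension at most $D<2\beta$, then*
$$\sup_f\mathbb E\big|\mathbf W_i-\|f_i'\|_{1,\mu}\big|\le C\sqrt{\ln n}\ \mathcal E_n(\mu)\le C'(\ln n)^{3/2}R_n(\mu).$$
*In particular, this holds for every $\mu$ when $\beta>d/2$.*

**(d) The threshold.** *Let $D$ be an integer with $2\beta<D<d$. For all large $n$ there is a finite set $\mathcal M_n$ of marginals, whose supports have dimension at most $D$ with $C_0=C_0(d)$, such that*
$$\max_{\mu\in\mathcal M_n}R_n(\mu)\le Cn^{-c},\qquad \inf_V\max_{\mu\in\mathcal M_n}\sup_f\mathbb E\big|V-\|f_i'\|_{1,\mu}\big|\ge c.$$

With $\nu=\mu_n$, part (a) says that $\mathbf W_i$ is nearly minimax for $\|f_i'\|_{1,\mu_n}$ on every sample, in every dimension. Its error bound is determined by the inputs alone. Part (d) shows that above dimension $2\beta$, no estimator can compete for every $\mu$ with one that knows $\mu$.

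Bounds in probability, as in [1], follow by taking medians. Split an i.i.d. sample into $K=\lceil8\ln(d/\delta)\rceil$ equal blocks. By Markov's inequality, a block estimate errs by more than four times its risk bound with probability at most $1/4$. By Hoeffding's inequality, the median does so with probability at most $e^{-K/8}\le\delta/d$. This controls all $d$ weights with probability $1-\delta$, without the noise-tail factor $C_Y$ of [1].

### 4.3 Proof of Theorem 1

**Upper bounds in (a) and (b).** Given the inputs, the mean squared error of $\hat f_i'(x)$ is at most the minimum of (3). Taking $a_k=\psi_x(X_k)$ from Lemma 1 bounds this minimum by $\Omega_i(x;\lambda_n)^2$. Hence $\mathbb E\|\hat f_i'-f_i'\|_{1,\nu}\le\mathcal E$, which gives both upper bounds in (a).

For (b), apply Lemma 1 with $\lambda=n\mu$. The statistic $T_x=\sum_k\psi_x(X_k)Y_k$ has mean $\int\psi_xf\,d\lambda$ and variance at most $(1+\sigma^2)\|\psi_x\|^2_{L^2(\lambda)}$. Therefore
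$$\mathbb E|T_x-f_i'(x)|\le C\,\Omega_i(x;n\mu).$$
Partition the cube into finitely many cells $A$ on which every $g_i'$, $g\in\mathcal F$, oscillates by at most $\epsilon$. The same then holds for $\Omega_i$. With $x_A\in A$, the estimator $\sum_A\mu(A)|T_{x_A}|$ has risk at most $C(\mathcal E_n(\mu)+\epsilon)$. Let $\epsilon\to0$.

**Lower bounds in (a) and (b).** We use the following standard fact.

> **(T)** Suppose the target is at most $z-\Delta$ with probability at least $0.9$ under one prior, and at least $z+\Delta$ with probability at least $0.9$ under another. If the two laws of the data are within total variation $1/2$, then every estimator has worst-case risk at least $0.15\Delta$.

Indeed, the two error probabilities of the test $V\ge z$ sum to at least $1/2$. Under one of the priors, $V$ is therefore off by at least $\Delta$ with probability at least $0.25-0.1$.

**Lemma 3.** *Let the inputs be fixed with $\lambda=\lambda_n$, or i.i.d. from $\mu$ with $\lambda=n\mu$. Let $\{g_j\}$ be a bump family for $\lambda$, and put $b_j=\|\partial_ig_j\|_{1,\nu}$. Every estimator of $\|f_i'\|_{1,\nu}$ has worst-case risk at least $c\sum_jb_j/\ln n$. For fixed inputs, $c$ is an absolute constant.*

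*Proof.* Assume $b\ne0$ and take Gaussian noise. By (2), the target at $f_\vartheta$ is $\sum_j|\vartheta_j|b_j$.

First compare $\vartheta=0$ with $\vartheta=b/\|b\|_2$. The Kullback–Leibler divergence is $\int f_\vartheta^2\,d\lambda/(2\sigma^2)\le1/8$, and the targets differ by $\|b\|_2$. Pinsker's inequality and (T) give risk at least $c\|b\|_2$.

Next, for every even $K\ge2$ there are probability measures $\pi_0,\pi_1$ on $[-1,1]$ with equal moments up to order $K$ and
$$\int|t|\,d\pi_1-\int|t|\,d\pi_0\ge c/K.$$
This is [12, Lemma 1] together with Bernstein's theorem on polynomial approximation of $|t|$. Draw the $\vartheta_j$ i.i.d. from $\pi_0$ or from $\pi_1$. The two means of the target differ by some $\Delta_0\ge c\sum_jb_j/K$, and both variances are at most $\|b\|_2^2$.

If $\|b\|_2>\Delta_0/20$, the first comparison already gives risk $c\Delta_0$. Otherwise Chebyshev's inequality gives the separation required in (T), with $\Delta=\Delta_0/4$. It remains to bound the total variation for some $K\le C\ln n$.

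Put $s_j^2=\sigma^{-2}\sum_kg_j(X_k)^2$. For fixed inputs, $s_j\le1/2$. For random inputs, $e^t\le1+2t$ on $[0,1]$ and $n\int g_j^2\,d\mu\le\sigma^2$ give
$$\mathbb E\sum_j\big(e^{\sigma^2s_j^2}-1\big)\le\sum_j\big(e^{2n\int g_j^2d\mu}-1\big)\le Cn\int\sum_jg_j^2\,d\mu\le Cn.$$
So in both cases there is a deterministic $S\le C\ln n$ such that $\max_js_j^2\le S$ with probability at least $0.9$.

Condition on such inputs. Responses in different balls are independent, and at most $n$ of the $s_j$ are nonzero. In a ball with $s_j>0$, a sufficient statistic has law $N(s_j\vartheta_j,1)$. Let $p_0,p_1$ be its two mixture densities with respect to $N(0,1)$. For $K\ge2eS$,
$$\int(p_0-p_1)^2\,dN(0,1)=\sum_{l>K}\frac{s_j^{2l}}{l!}\Big(\int t^l\,d(\pi_0-\pi_1)\Big)^2\le4\sum_{l>K}\Big(\frac{eS}l\Big)^l\le4\cdot2^{-K}.$$
The laws of the whole data are thus within total variation $0.1+n2^{-K/2}$. This is at most $1/2$ for a suitable even $K\le C\ln n$. $\square$

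Integrating Lemma 2 against $\nu$ yields one bump family with $\sum_jb_j\ge c\int\Omega_i(x;\lambda)\,d\nu$. Lemma 3 now gives the lower bounds for the weight in (a) and, with $\nu=\mu$, in (b).

For the function $f_i'$ in (a), use Assouad's argument with independent fair signs $\vartheta_j$. Flipping $\vartheta_j$ changes the law of the data by at most $1/2$ in total variation, since $s_j\le1/2$. On the $j$th ball, the $L^1(\nu)$ distances from any function to $\partial_ig_j$ and to $-\partial_ig_j$ sum to at least $2b_j$. The Bayes risk is therefore at least $\frac12\sum_jb_j$.

**Part (c).** Apply (a) conditionally on $\mathbf X$, with $\nu=\mu_n$. Use exchangeability, the inequality $\Omega_i(X_n;\lambda_n)\le\Omega_i(X_n;\lambda_{n-1})$, and $|f_i'|\le1$. For every $\mu$ we obtain
$$\mathbb E\big|\mathbf W_i-\|f_i'\|_{1,\mu}\big|\le\mathbb E\int\Omega_i(x;\lambda_{n-1})\,d\mu(x)+n^{-1/2}.\tag{4}$$
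The next lemma, proved in Appendix A, compares the sample with the marginal.

**Lemma 4.** *Let $\mathcal X$ have dimension at most $D$. With probability at least $1-1/n$, for all $g\in\mathcal F$ and $0<\epsilon\le1$,*
$$n\,\mu(|g|>6\epsilon)\le4\lambda_{n-1}(|g|>\epsilon)+C\epsilon^{-D/\beta}\ln(n/\epsilon).$$

Multiply by $72\epsilon$ and integrate over $(0,1)$. Since $D<2\beta$, this gives
$$n\int g^2\,d\mu\le144\int g^2\,d\lambda_{n-1}+C\ln n.$$
On the event of Lemma 4 we thus have $\Omega_i(x;\lambda_{n-1})\le C\sqrt{\ln n}\,\Omega_i(x;n\mu)$ for all $x$. The complementary event contributes at most $1/n$ to (4).

Finally, a function of $\mathcal F$ equal to $cx_i/\sqrt n$ near the cube shows that $\mathcal E_n(\mu)\ge c/\sqrt n$. This absorbs the terms $1/n$ and $n^{-1/2}$. The second inequality in (c) follows from (b).

**Part (d).** The construction uses the attenuation of a slope by errors in the variables. Write $x=(y,x_i)$ with $y\in\mathbb R^{d-1}$. For a small fixed $\epsilon>0$, let
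$$1/\ell=\lceil n^{(1/2-\epsilon)/\beta}\rceil,\qquad w=\ell^\beta\asymp n^{-1/2+\epsilon}.$$
Let $y_j$ run over the grid $\{\ell,2\ell,\dots,1\}^D\times\{0\}^{d-1-D}$. For signs $\xi=(\xi_j)$, let $\mu_\xi$ be the law of
$$\big(y_j,\ \tfrac12+w(\xi_j+U)\big),$$
where $j$ is uniform and $U$ is an independent fair sign. These marginals form $\mathcal M_n$. Their supports lie in three $D$-dimensional unit cubes.

*Each marginal is easy when known.* Let $x=(y,x_i)$ be in the support, and let $g\in\mathcal F$ satisfy $n\int g^2\,d\mu_\xi\le\sigma^2$. The column above each $y_j$ contains two support points, at distance $2w$. Average their difference quotients over the $y_j$ within distance $r\le1$ of $y$. These columns have mass at least $cr^D$. The mean value theorem and Cauchy–Schwarz give
$$|g_i'(x)|\le C(r+w)^{\min(1,\beta-1)}+\frac{C}{w\sqrt{nr^D}}.$$
With $r=n^{-\epsilon/D}$, part (b) yields $R_n(\mu_\xi)\le Cn^{-c}$.

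*The family is hard.* Using smooth bumps of height $w$ and radius $\ell/2$, choose $\phi_\xi$ with $\phi_\xi(y_j)=w\xi_j$ and $\|\phi_\xi\|_\beta\le C$. For a small constant $c_1$, there are functions in $\mathcal F$ which near the cube equal
$$f^0=\tfrac{c_1}2\big(x_i-\tfrac12\big),\qquad f^\xi=c_1\big(x_i-\tfrac12-\phi_\xi(y)\big).$$
Their weights are $c_1/2$ and $c_1$. On the support of $\mu_\xi$, the difference $f^\xi-f^0$ is $-c_1w\xi_j$ at $(y_j,\frac12)$ and zero elsewhere.

Draw $\xi$ uniformly and compare $(\mu_\xi,f^\xi)$ with $(\mu_\xi,f^0)$ under Gaussian noise. The inputs have the same law in both cases. Given the inputs, the $\xi_j$ are independent, so the conditional divergence of the first law from the second is a sum over columns.

- A column with a single input contributes only if that input has $x_i=\frac12$. In that case $\xi_j$ is still a fair sign. The contribution is at most the $\chi^2$ divergence $\cosh(c_1^2w^2/\sigma^2)-1\le Cw^4$.
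- A column with $k\ge2$ inputs contributes at most $Ckw^2$, by convexity.

The expected number of inputs that share a column is at most $n^2\ell^D$. The total divergence is therefore at most $C(nw^4+n^2w^{2+D/\beta})$. Since $D>2\beta$, this tends to zero when $\epsilon$ is small enough. Pinsker's inequality and (T) complete the proof of Theorem 1. $\square$

## 5 Examples

### 5.1 Design description

Let $0<\gamma\le1$. Call $\mu$ *$\gamma$-spread along $i$* if $\mu(dy,dx_i)=\pi(dy)\,\mu_y(dx_i)$ for a probability measure $\pi$ and finite measures $\mu_y$ satisfying
$$\mu_y(I)\le C_0|I|^\gamma\quad\text{for all intervals }I.$$
The other coordinates may be discrete or singular. A bounded density is the case $\gamma=1$, $D=d$. Smaller $\gamma$ allows unbounded densities and Cantor-type laws along coordinate $i$ itself. Put
$$u=\frac{\beta-1}{2\beta-2+D+2/\gamma},\qquad v=\frac\gamma{2+\gamma},\qquad\kappa=\min(u,v).$$

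### 5.2 Rates

**Corollary 1.** *Let $\mu$ be $\gamma$-spread along $i$, with support of dimension at most $D$. Then $R_n(\mu)\le Cn^{-\kappa}\ln n$. If $\gamma=1$ or $D<2\beta$, the risk of $\mathbf W_i$ obeys the same bound.*

*Conversely, let $D\in\{1,\dots,d\}$ and let $C_0$ be large enough. For each $n$, some such $\mu$ has $R_n(\mu)\ge cn^{-\kappa}/\ln n$.*

*Proof.* Take $\lambda=n\mu$ for the first claim. For the second, take $\lambda=\lambda_{n-1}$ on the event of Lemma 4. Let $\{g_j\}$ be a bump family for $\lambda$ and put $F=\sum_j|\partial_ig_j|\le1$. We show that, for a large constant $C_1$,
$$\mu(F>C_1s)\le Cp,\qquad\text{where } n^{-\kappa}\le s\le1\text{ and }p=n^{-\kappa}/s.\tag{5}$$
Integration gives $\int F\,d\mu\le Cn^{-\kappa}\ln n$. Lemma 2, Theorem 1(b) and (4) then give both upper bounds.

Set $r=s^{1/(\beta-1)}$ and $\epsilon=s(rp)^{1/\gamma}$. A bump on a ball of radius below $r$ has $|\partial_ig_j|\le Cs$, by Taylor expansion from a boundary point.

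Let $g\in\mathcal F$ be the sum of the remaining bumps whose balls meet $\mathcal X$. Each of these balls contains a ball of radius $r$ meeting $\mathcal X$. Comparing volumes, there are at most $3^dC_0r^{-D}$ of them. Hence $\int g^2\,d\lambda\le Cr^{-D}$, and on $\mathcal X$ the inequality $F>C_1s$ implies $|g_i'|>C_1s$.

On a line parallel to $e_i$, cut $[0,1]$ into at most $2/r$ pieces of length at most $r$. On each piece, $g_i'$ is within $C_2s$ of a polynomial $P$ of degree less than $m$. The set $\{|P|>2C_2s\}$ consists of at most $2m$ intervals. On each of them $g$ is monotone with $|g_i'|>C_2s$.

Taking $C_1\ge3C_2$, the set $\{|g_i'|>C_1s,\ |g|\le6\epsilon\}$ on the line is covered by $C/r$ intervals of length $C\epsilon/s$. Therefore
$$\mu(F>C_1s)\le\mu(|g|>6\epsilon)+Cr^{-1}(\epsilon/s)^\gamma=\mu(|g|>6\epsilon)+Cp.$$
Since $ns^{1/u}\ge1$, we have $p\ge(ns^{1/u})^{-\kappa}\ge(ns^{1/u})^{-v}$. Markov's inequality then gives
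$$\frac1n\lambda(|g|>\epsilon)\le\frac{Cr^{-D}}{n\epsilon^2}=\frac{Cp^{-2/\gamma}}{ns^{1/u}}\le Cp.\tag{6}$$
This proves (5) for $\lambda=n\mu$.

For $\lambda=\lambda_{n-1}$, Lemma 4 adds the term $C\epsilon^{-D/\beta}\ln(n/\epsilon)/n$. It is at most $Cp$ in both cases of the statement:

- If $D<2\beta$, then $\epsilon\le n^{-\kappa}$ gives $\epsilon^{2-D/\beta}\ln(n/\epsilon)\le C$. The term is at most $C/(n\epsilon^2)$, and (6) applies.
- If $\gamma=1$, then $\epsilon=rn^{-\kappa}\ge n^{-\beta/(2\beta+D)}$. The term is at most $Cn^{-2\beta/(2\beta+D)}\ln n\le Cn^{-\kappa}\le Cp$.

For the converse, let $\pi$ be uniform on $[0,1]^{D-1}\times\{0\}^{d-D}$. By Theorem 1(b), it suffices to find one marginal with $\mathcal E_n(\mu)\ge cn^{-u}$ and one with $\mathcal E_n(\mu)\ge cn^{-v}$.

*Many thin layers.* Let $1/r=\lceil n^{u/(\beta-1)}\rceil$ and $w=r^{1/\gamma}$. Let $\mu_y$ be uniform on $\bigcup_{0\le j<1/r}[jr,jr+w]$. An interval $I\subset[0,1]$ has mass at most $r|I|/w\le|I|^\gamma$ if $|I|\le w$, and at most $|I|+2r\le3|I|^\gamma$ otherwise.

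For $x\in\mathcal X$, with the cutoff $\chi$ of Appendix B, take
$$g(z)=cr^\beta\sin\big(2\pi(z_i-x_i)/r\big)\,\chi\big((z-x)/r\big).$$
For small $c$ we have $g\in\mathcal F$ and $n\int g^2\,d\mu\le Cc^2nr^{2\beta-2+D}w^2\le\sigma^2$. So $\Omega_i(x;n\mu)\ge cr^{\beta-1}\ge c'n^{-u}$ on $\mathcal X$.

*One thin layer.* Let $w=n^{-1/(2+\gamma)}/8$. Let $\mu_y$ put mass $w^\gamma$ uniformly on $[0,w]$ and the rest uniformly on $[\frac12,1]$. This is again $\gamma$-spread. Take $g\in\mathcal F$ which, on the cube, equals $cz_i$ for $z_i\le\frac14$ and vanishes for $z_i\ge\frac12$. Then $n\int g^2\,d\mu\le c^2\le\sigma^2$, so $\mathcal E_n(\mu)\ge cw^\gamma\ge c'n^{-v}$. $\square$

### 5.3 Discussion of results

The marginals of [1] have a continuous density on a compact support, so they fall under $\gamma=1$, $D=d$. With $\alpha_0=\min(1,\beta-1)$, optimizing (1) gives the exponent $\alpha_0/((1+\alpha_0)(d+2))$. This is strictly smaller than $\kappa$ for every $d$ and $\beta$. For Lipschitz gradients the exponent improves from $1/(2d+4)$ to $1/(d+4)$, with no lower bound on the mass of balls.

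The corollary also separates two kinds of low-dimensional structure. Concentration in the other coordinates lowers $D$ and helps. Concentration along coordinate $i$ lowers $\gamma$ and hurts.

## 6 Final remarks

For every design, the average hidden slope measures the difficulty of estimating a gradient weight. By Theorem 1(a), estimating this single number is never easier than estimating the whole derivative by more than a logarithmic factor.

We have not determined the exact logarithms. Some gap should be expected, since plug-in estimates of an $L^1$ norm can be beaten by logarithmic factors in white noise [11, 13]. Parts (c) and (d) leave open the boundary case $D=2\beta$, and we prove (d) only for integers $D<d$.

The optimality statements concern Hölder classes, whereas [1] allows any modulus of continuity of the gradient. Our estimator also needs $\beta$, $\sigma$ and the Hölder radius, and solves a convex program at each input. It is therefore more expensive than the online estimator of [1].

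# Appendix

## A Sampling lemma

*Proof of Lemma 4.* First let $\epsilon\in\{1,\frac12,\frac14,\dots\}$. Partition $\mathcal X$ into at most $C\epsilon^{-D/\beta}$ Borel pieces, each inside a ball of radius $c\epsilon^{1/\beta}$. On each piece, replace $g$ by its Taylor polynomial at the center of the ball, with coefficients rounded to multiples of $c\epsilon$.

The resulting function $\bar g$ satisfies $|g-\bar g|\le\epsilon$ on $\mathcal X$. The logarithm of the number of possible $\bar g$ is at most $C\epsilon^{-D/\beta}\ln(2/\epsilon)$. Within $\mathcal X$, the set $A=\{|\bar g|>2\epsilon\}$ satisfies
$$\{|g|>3\epsilon\}\subset A\subset\{|g|>\epsilon\}.$$
By the multiplicative Chernoff bound, $(n-1)\mu(A)\le2\lambda_{n-1}(A)+8z$ with probability at least $1-e^{-z}$. Take $z=C\epsilon^{-D/\beta}\ln(n/\epsilon)$. A union bound over $\bar g$ leaves failure probability at most $\epsilon/(2n)$, and these probabilities sum to $1/n$ over dyadic $\epsilon$.

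For general $\epsilon$, use the dyadic value in $[\epsilon,2\epsilon)$. Finally, $n\le2(n-1)$. $\square$

## B Properties of the hidden slope

*Proof of Lemma 1.* Consider pairs $(g,h)$, with $\|g\|_\beta<\infty$ and $h\in L^2(\lambda)$, normed by $\max\{\|g\|_\beta,\sigma^{-1}\|h\|_{L^2(\lambda)}\}$. On the diagonal, the functional $(g,g)\mapsto g_i'(x)$ has norm $\Omega_i(x;\lambda)$. By Hahn–Banach it has an extension of the same norm. This extension has the form $\Lambda(g)+\int\psi_xh\,d\lambda$, and its norm is $\sup_{g\in\mathcal F}|\Lambda(g)|+\sigma\|\psi_x\|_{L^2(\lambda)}$. $\square$

*Proof of Lemma 2.* We attach boundedly many critical radii to each point and build bumps at those radii. We then peel any Taylor polynomial into such bumps, from the largest radius to the smallest. Constants depend only on $d$ and $\beta$ unless indicated.

**Step 1: jets.** Write $J_xg=(\partial^\alpha g(x))_{|\alpha|\le m}\in\mathbb R^q$, where $q=\binom{m+d}d$. For $r>0$, define the Euclidean norm
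$$|P|_r^2=\sum_{|\alpha|\le m}r^{-2(\beta-|\alpha|)}P_\alpha^2.$$
Let $0<t\le1$. Since $\tau\le\beta-|\alpha|\le\beta$,
$$t^\beta|P|_{tr}\le|P|_r\le t^\tau|P|_{tr}.\tag{7}$$
Taylor's formula for each $\partial^\alpha g$ gives
$$|J_yg|_r\le C|J_xg|_r+Ct^\tau\|g\|_\beta\qquad\text{whenever }\|x-y\|\le tr.\tag{8}$$

Fix a smooth $\chi:\mathbb R^d\to[0,1]$ equal to 1 on $B(0,1)$ and to 0 outside $B(0,2)$. For $0<\rho\le1$,
$$\big\|g\,\chi((\cdot-z)/\rho)\big\|_*\le CA,\qquad\text{where }A=\|g\|_*+|J_zg|_\rho.\tag{9}$$
To see this, note that the cutoff does not increase the $L^2(\lambda)$ norm. On $B(z,3\rho)$, Taylor's formula bounds $\partial^\alpha g$ by $CA\rho^{\beta-|\alpha|}$, and its $\tau$-Hölder constant by $CA\rho^{m-|\alpha|}$. By Leibniz's rule the product obeys the same bounds. These handle pairs of points at distance below $\rho$, and the supremum bound handles all other pairs.

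**Step 2: critical radii.** For $x\in[0,1]^d$, let
$$N_x(P)=\inf\{\|g\|_*:J_xg=P\}.$$
This is a norm on $\mathbb R^q$, and
$$q^{-1/2}|P|_1\le N_x(P)\le C_{\lambda,\sigma}|P|_1.\tag{10}$$
The upper bound comes from a polynomial times a cutoff, and is uniform in $x$. By John's ellipsoid theorem there is a Euclidean norm $\langle\cdot\rangle_x$ with $N_x\le\langle\cdot\rangle_x\le\sqrt q\,N_x$.

Consider the $k$th largest singular value of the identity map from $(\mathbb R^q,\langle\cdot\rangle_x)$ to $(\mathbb R^q,|\cdot|_r)$. It is continuous in $r$ and, by (7), decreases strictly from $\infty$ to $0$. Let $r_k(x)$ be the radius at which it equals 1. By (7) and (10),
$$C\ge r_1(x)\ge\dots\ge r_q(x)\ge c_{\lambda,\sigma}>0.$$
The lower bound will be used only to make our families finite. The singular value decomposition provides subspaces $V_k(x)$ and $L_k(x)$, of dimensions $k$ and $q-k+1$, such that
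$$\langle P\rangle_x\le|P|_{r_k(x)}\ \text{ on }V_k(x),\qquad|P|_{r_k(x)}\le\langle P\rangle_x\ \text{ on }L_k(x).\tag{11}$$

**Step 3: the radii vary slowly.** We claim that for some $c_0\in(0,1)$,
$$\|x-y\|\le c_0r_k(x)\quad\Longrightarrow\quad r_k(y)\ge c_0r_k(x).\tag{12}$$
Let $r=r_k(x)$. Realize a $\langle\cdot\rangle_x$-orthonormal basis of $V_k(x)$ as jets at $x$ of functions with $\|g\|_*\le2$. Extending linearly gives a map $P\mapsto g_P$ on $V_k(x)$ with
$$J_xg_P=P,\qquad\|g_P\|_*\le2\sqrt q\,\langle P\rangle_x\le2\sqrt q\,|P|_r.$$
Put $P'=J_yg_P$. By (8), $|P|_r\le C|P'|_r+Cc_0^\tau|P|_r$. For small $c_0$ this gives $|P|_r\le2C|P'|_r$, so the $P'$ form a $k$-dimensional space. On that space, by (7),
$$\langle P'\rangle_y\le\sqrt q\,\|g_P\|_*\le C'|P'|_r\le C'c_0^\tau|P'|_{c_0r}\le|P'|_{c_0r},$$
again for small $c_0$. By the Courant–Fischer formula, the $k$th singular value at $y$ and radius $c_0r$ is at least 1. This proves (12).

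**Step 4: the bumps.** Let $\theta\in(0,c_0/4]$ be small enough that $\theta^\tau\le\frac12$ and $\theta r_1(x)\le1$ for all $x$. We fix $\theta$ at the end. *Until then, no constant $C$ depends on $\theta$.*

For each $k$, choose a maximal set $Z_k\subset[0,1]^d$ whose distinct points satisfy
$$\|z-z'\|\ge c_0\theta\max\{r_k(z),r_k(z')\}.$$
This set is finite. By maximality and (12), each $x\in[0,1]^d$ has a point $z\in Z_k$ with
$$c_0\le\frac{r_k(z)}{r_k(x)}\le\frac1{c_0},\qquad\|x-z\|<\theta\min\{r_k(x),r_k(z)\}.\tag{13}$$

If two of the balls $B(z,2\theta r_k(z))$, $z\in Z_k$, meet, then by (12) their radii differ by a factor of at most $1/c_0$. So the centers of the balls meeting a given one lie within $4\theta r_k(z)/c_0$ of $z$ and are $c_0^2\theta r_k(z)$-separated. There are at most $C$ of them. Greedy coloring splits $Z_k$ into at most $C$ classes, each with pairwise disjoint balls.

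For $z\in Z_k$, take an Auerbach basis $P_{z,1},\dots,P_{z,q}$ for the norm $\max\{N_z(P),|P|_{r_k(z)}\}$. This is a basis of unit vectors in which every vector has coordinates bounded by its norm. Choose $g_{k,z,l}$ with jet $P_{z,l}$ at $z$ and $\|g_{k,z,l}\|_*\le2$. Define
$$\tilde g_{k,z,l}=g_{k,z,l}\ \chi\Big(\frac{\cdot-z}{\theta r_k(z)}\Big),\qquad S_k(x)=\sum_{z\in Z_k}\sum_{l\le q}|\partial_i\tilde g_{k,z,l}(x)|.$$
By (7) and (9), $\|\tilde g_{k,z,l}\|_*\le C\theta^{-\beta}$. Divide these functions by $2C\theta^{-\beta}$ and group them by $k$, $l$ and color. This yields a bounded number of bump families. It remains to prove $\Omega_i(x;\lambda)\le C\sum_kS_k(x)$ for a suitable $\theta=\theta(d,\beta)$.

**Step 5: peeling.** Fix $x$ and drop it from the notation for $r_k$, $V_k$, $L_k$, $S_k$ and $\langle\cdot\rangle$. Let $\varphi(P)$ be the coordinate of $P$ corresponding to $\partial_i$. Set
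$$\omega_k=\sup\{|\varphi(P)|:\langle P\rangle\le1,\ |P|_{r_k}\le1\},\qquad\omega_{q+1}=0.$$
Since $L_1=\mathbb R^q$, the second constraint is redundant for $k=1$. Thus $|\varphi(P)|\le\omega_1\langle P\rangle$ for all $P$, and $\Omega_i(x;\lambda)\le\sqrt q\,\omega_1$. We claim that, for some $C_1\ge1$,
$$\omega_k\le C_1\big(S_k+\omega_{k+1}+\theta^\tau\omega_1\big),\qquad1\le k\le q.\tag{14}$$

Take $P$ admissible for $\omega_k$, and $g$ with $J_xg=P$ and $\|g\|_*\le2$. Take $z\in Z_k$ as in (13). We have $N_z(J_zg)\le2$, and $|J_zg|_{r_k(z)}\le C$ by (7), (8) and (13). Hence $J_zg=\sum_la_lP_{z,l}$ with $|a_l|\le C$.

The function $g^\circ=g-\sum_la_lg_{k,z,l}$ has zero jet at $z$ and $\|g^\circ\|_*\le C$. Let $Q=J_xg^\circ$. Applying (8) at radius $\theta r_k$, and then (7), we get
$$\langle Q\rangle\le C,\qquad|Q|_{\theta r_k}\le C,\qquad|Q|_{r_k}\le C\theta^\tau.\tag{15}$$
By (13), $g_{k,z,l}$ and $\tilde g_{k,z,l}$ agree near $x$. Therefore $|\varphi(P)|\le CS_k+|\varphi(Q)|$. We bound $|\varphi(Q)|$ in three cases.

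*Case $k=q$.* Here $V_q=\mathbb R^q$. By (11) and (15), $\langle Q\rangle\le C\theta^\tau$, so $|\varphi(Q)|\le C\theta^\tau\omega_1$.

*Case $k<q$ and $r_{k+1}\ge\theta r_k$.* By (15), $|Q|_{r_{k+1}}\le C$, so $|\varphi(Q)|\le C\omega_{k+1}$.

*Case $k<q$ and $r_{k+1}<\theta r_k$.* By (7) and (11), every $Q'\in L_{k+1}$ satisfies $|Q'|_{r_k}\le\theta^\tau\langle Q'\rangle$. Hence $L_{k+1}\cap V_k=\{0\}$. The dimensions of these spaces add up to $q$, so $Q=Q'+Q''$ with $Q'\in L_{k+1}$ and $Q''\in V_k$. Then
$$\langle Q''\rangle\le|Q''|_{r_k}\le|Q|_{r_k}+|Q'|_{r_k}\le C\theta^\tau+\theta^\tau\big(\langle Q\rangle+\langle Q''\rangle\big).$$
Since $\theta^\tau\le\frac12$, this gives $\langle Q''\rangle\le C\theta^\tau$. It follows that $|Q'|_{r_{k+1}}\le\langle Q'\rangle\le C$. Thus $|\varphi(Q)|\le C\omega_{k+1}+C\theta^\tau\omega_1$.

This proves (14). Iterating it $q$ times gives
$$\omega_1\le C_1^q\sum_kS_k+qC_1^q\theta^\tau\omega_1.$$
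Because $C_1$ does not depend on $\theta$, we can fix $\theta=\theta(d,\beta)$ with $qC_1^q\theta^\tau\le\frac12$. Then $\omega_1\le2C_1^q\sum_kS_k$, which is the required bound. $\square$
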